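\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F_{\mu,L}}

\title{\bfseries The exact envelope for surrogate near-minimizers:\\
a short proof by comparison with one-knot splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
We consider the largest target loss that a near-minimizer of a surrogate can
incur when both objectives are $\mu$-strongly convex and $L$-smooth and are
compared from one side on a surrogate sublevel set. Bounja, Achchab and Sakat
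computed this loss exactly. We give a shorter, self-contained proof of their
full theorem, covering the feasibility criterion, all three branches of the
envelope, and attainment in dimension one. A single lemma on the sign of a
concave function bounds both objectives, along a line, by quadratic splines
with one knot each. Moving one knot turns the same splines into an extremal
pair. No interpolation inequality is used, and one construction replaces the
three previously needed in the intermediate regime.
\end{abstract}

\section{Introduction}

Let $\widehat x$ minimize a surrogate $\widetilde F$ to within $\varepsilon$,
and let $F$, with minimum $F^\star$, be the objective of actual interest.
Suppose that $\min\widetilde F=\ell-c$ and $F^\star=\ell+g$ for a level $\ell$
and some $c,g\ge0$, and that $F\le\max\{\widetilde F,\ell\}+\delta$ at every
$\varepsilon$-near-minimizer of $\widetilde F$. With $d=\delta-g$, it follows
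at once that
\begin{equation}\label{eq:general}
F(\widehat x)-F^\star\le d+(\varepsilon-c)_+ .
\end{equation}

Bounja, Achchab and Sakat \cite[Theorem~4.3]{BAS} found the best possible
right-hand side when both objectives are $\mu$-strongly convex and $L$-smooth.
Writing $\rho=\mu/L$, such objectives exist exactly when
$d\ge\rho\min\{c,\varepsilon\}$. If $0<c<\varepsilon$ and $\rho c\le d<c$, the
optimal bound involves the maximum of an explicit function of one variable.
For all other feasible data it is \eqref{eq:general}.

Our contribution is a simpler proof of this result
(Theorem~\ref{thm:envelope}). Consider the ray from the surrogate minimizer
through $\widehat x$. Beyond the point where the surrogate reaches $\ell$, the
surrogate lies above one quadratic spline and the target lies below another.
The two facts have the same reason: a differentiable function that is first
nonnegative and then concave cannot become positive again after returning to
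zero (Lemma~\ref{lem:crossing}). This gives the upper bound. For attainment we
use these very splines, and move the knot of the target to the right until
\eqref{eq:general} holds.

\paragraph{Relation to previous work.}
The problem, the theorem and the notation are due to \cite{BAS}, which
contains the only earlier proof known to us. From that paper we also take the
normalization, the restriction to a line with two marked points, the division
of the selected set into three intervals, and the quadratic examples. The
splines \eqref{eq:models} appear there too, up to translation
\cite[(10) and (12)]{BAS}, but only as examples. The upper bound in \cite{BAS}
comes from two slope estimates, derived from the interpolation inequality of
Taylor, Hendrickx and Glineur \cite{THG}. What changes here is that the
splines themselves prove the upper bound, and that moving a knot proves
sharpness.

Sign-change arguments \cite{KN} and extremal properties of splines
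\cite{Glaeser,Karlin} are classical. In particular, Goodman and Lee \cite{GL}
enclose all interpolants with a bounded derivative between two perfect
splines. Our comparison is an elementary instance of that method, and we claim
no novelty for Lemma~\ref{lem:crossing} itself. Extremal interpolants are also
used in univariate performance estimation \cite{RBHG}. None of the cited
results is assumed below.

Section~\ref{sec:information} states and normalizes the problem, and
Section~\ref{sec:geometry} collects the one-dimensional facts. The theorem is
proved in Section~\ref{sec:envelope}, and the two proofs are compared in
Section~\ref{sec:discussion}.

\section{Normalized one-sided information}\label{sec:information}

Let $0<\mu\le L$. We write $\Fc(\R^n)$ for the set of $\mu$-strongly convex
$C^1$ functions on $\R^n$ with $L$-Lipschitz gradient. Fix $\ell,\delta\in\R$
and $g,c,\varepsilon\ge0$, and put $\rho:=\mu/L$ and $d:=\delta-g$. The
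selected set and the selected discrepancy are
\[
\A_\varepsilon(\widetilde F):=\{\widetilde F\le\min\widetilde F+\varepsilon\},
\qquad
\delta_{+,\varepsilon}:=\sup_{\A_\varepsilon(\widetilde F)}
\bigl[F-\max\{\widetilde F,\ell\}\bigr]_+ .
\]
Call a pair $F,\widetilde F\in\Fc(\R^n)$ \emph{admissible} if
\[
F^\star=\ell+g,\qquad \min\widetilde F=\ell-c,\qquad
\delta_{+,\varepsilon}\le\delta .
\]
The \emph{envelope} $\mathfrak E_{\mu,L}$ is the supremum of
$F(\widehat x)-F^\star$ over all $n\ge1$, all admissible pairs, and all
$\widehat x\in\A_\varepsilon(\widetilde F)$.

Set $f:=F-(\ell+g)$ and $h:=\widetilde F-(\ell-c)$. Then
$F-\max\{\widetilde F,\ell\}=g+f-(h-c)_+$. When $\min f=\min h=0$, this is
nonnegative at the minimizer of $h$, so the outer positive part in
$\delta_{+,\varepsilon}$ can be dropped. Admissible pairs therefore correspond
exactly to pairs $f,h\in\Fc(\R^n)$, both with minimum $0$, such that
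\begin{equation}\label{eq:obstacle}
f\le\max\{d,\;h+d-c\}\qquad\text{on }\{h\le\varepsilon\}.
\end{equation}
The problem is to maximize $f(\widehat x)$ subject to
$h(\widehat x)\le\varepsilon$. In this form \eqref{eq:general} is evident.

\section{Fixed-curvature geometry on a line}\label{sec:geometry}

Take a line through the minimizer of $h$, parametrized by signed distance $t$
from that point, and keep the names $f,h$ for the restrictions. Strong
convexity and smoothness give, for $\varphi\in\{f,h\}$,
\begin{equation}\label{eq:curvature}
\varphi(t)-\frac\mu2t^2\ \text{ is convex},
\qquad
\varphi(t)-\frac L2t^2\ \text{ is concave}.
\end{equation}
Since $h(0)=h'(0)=0$, we obtain
\begin{equation}\label{eq:growth}
\frac\mu2t^2\le h(t)\le\frac L2t^2 .
\end{equation}
Since $f\ge0$ at the midpoint of any two points $t_1,t_2$, we also obtain
\begin{equation}\label{eq:width}
\frac\mu8(t_2-t_1)^2\le\frac{f(t_1)+f(t_2)}2 .
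\end{equation}

\begin{proposition}[Feasibility barrier]\label{prop:barrier}
If an admissible pair exists, then $d\ge\rho\min\{c,\varepsilon\}$.
\end{proposition}

\begin{proof}
Let $Lt^2/2=\min\{c,\varepsilon\}$. By \eqref{eq:growth} and
\eqref{eq:obstacle}, $f(\pm t)\le d$. Hence $\mu t^2/2\le d$ by
\eqref{eq:width}.
\end{proof}

\begin{lemma}[Single crossing]\label{lem:crossing}
Let $t_0\le k\le a$ with $t_0<a$. Let $D:\R\to\R$ be differentiable,
nonnegative on $[t_0,k]$, and concave on $[k,\infty)$. If $D(a)\le0$, then
$D\le0$ on $[a,\infty)$.
\end{lemma}

\begin{proof}
Suppose that $D(y)>0$ for some $y>a$. By concavity $D\ge0$ on $[k,y]$, and
hence on $[t_0,y]$. Then $a$ is an interior minimizer of $D$ on $[t_0,y]$, with
$D(a)=D'(a)=0$. Concavity now gives $D(y)\le0$, a contradiction.
\end{proof}

\section{The exact envelope}\label{sec:envelope}

We begin with the notation for the intermediate regime
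\begin{equation}\label{eq:intermediate}
0<c<\varepsilon,\qquad \rho c\le d<c,
\end{equation}
which forces $\kappa:=L-\mu>0$. Put
\[
p:=\varepsilon-c,\quad
r:=\sqrt{\frac{2c}L},\quad
R_c:=\sqrt{\frac{2c}\mu},\quad
S_d:=\sqrt{\frac{2d}L},\quad
R_d:=\sqrt{\frac{2d}\mu}.
\]
Then $0<S_d<r\le R_d<R_c$, so the interval
$I_d:=[\,r,\min\{R_c,2R_d-r\}\,]$ is nonempty. For $a\in I_d$ and
$0<W\le2R_d$, the functions in the formula of \cite{BAS} are
\begin{align*}
\beta(a)&:=La-\sqrt{\kappa(La^2-2c)},\\
A_d(W)&:=
\begin{cases}
\sqrt{2Ld},& W\le R_d+S_d,\\
\mu(W-R_d)+\sqrt{\kappa\bigl(2d-\mu(W-R_d)^2\bigr)},& W>R_d+S_d,
\end{cases}\\
H(a)&:=\frac{2p}{\sqrt{\beta(a)^2+2\mu p}+\beta(a)},\\
\Phi_d(a)&:=A_d(r+a)H(a)+\frac L2H(a)^2 .
\end{align*}

All four can be read off from two splines. For $a\in I_d$, let
$\tau:=\min\{a-S_d,\,R_d-r\}\ge0$ and
\begin{equation}\label{eq:models}
h_a(t):=\frac L2t^2-\frac\kappa2(t-s)_+^2,
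\qquad
f_a(t):=\frac\mu2(t-\tau)^2+\frac\kappa2(t-\sigma)_+^2,
\end{equation}
where the knots $s,\sigma\le a$ are determined by $h_a(a)=c$ and $f_a(a)=d$.
The curvature of $h_a$ switches from $L$ to $\mu$ at $s$, and that of $f_a$
switches from $\mu$ to $L$ at $\sigma$. Both functions belong to $\Fc(\R)$.

\begin{lemma}[Values of the splines]\label{lem:models}
The knots exist, with $s\in[0,a]$ and $\sigma\in[\tau,a]$. In particular,
$h_a$ and $f_a$ have minimum $0$ and increase strictly on $[a,\infty)$. At
$b:=a+H(a)$,
\[
h_a(b)=\varepsilon,\qquad f_a(b)=d+\Phi_d(a).
\]
Moreover, $\Phi_d$ is continuous on $I_d$.
\end{lemma}

\begin{proof}
Put $z:=a-\tau=\max\{S_d,\,r+a-R_d\}$. The equations for the knots are
\[
\kappa(a-s)^2=La^2-2c,\qquad \kappa(a-\sigma)^2=2d-\mu z^2 .
\]
As $r\le a\le R_c$ and $S_d\le z\le R_d$, the right-hand sides lie in
$[0,\kappa a^2]$ and $[0,\kappa z^2]$, respectively. This locates the knots.
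Differentiation gives
\[
h_a'(a)=\beta(a),\qquad
f_a'(a)=\mu z+\sqrt{\kappa(2d-\mu z^2)}=A_d(r+a),
\]
the case $z=S_d$ yielding $LS_d=\sqrt{2Ld}$. Both slopes are continuous in
$a$, and hence so is $\Phi_d$. Finally, $h_a''=\mu$ and $f_a''=L$ to the right
of $a$, and $H(a)$ is the positive root of $\beta(a)H+\mu H^2/2=p$. This gives
the values at $b$.
\end{proof}

\begin{theorem}[Exact envelope; Bounja--Achchab--Sakat]\label{thm:envelope}
Let $0<\mu\le L$ and $g,c,\varepsilon\ge0$. An admissible pair exists if and
only if $d\ge\rho\min\{c,\varepsilon\}$, and in that case
\[
\mathfrak E_{\mu,L}=
\begin{cases}
d,& c\ge\varepsilon,\\[1mm]
d+\varepsilon-c,& 0\le c<\varepsilon,\ d\ge c,\\[1mm]
\displaystyle d+\min\Bigl\{\varepsilon-c,\ \max_{a\in I_d}\Phi_d(a)\Bigr\},
& 0<c<\varepsilon,\ \rho c\le d<c.
\end{cases}
\]
The last case requires $\mu<L$. In each case the supremum is attained with
$n=1$ by piecewise-quadratic members of $\Fc(\R)$.
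\end{theorem}

\begin{proof}
The condition on $d$ is necessary by Proposition~\ref{prop:barrier}. The three
cases cover all data satisfying it, so the attaining pairs below also show
that it is sufficient. Let $E$ denote the asserted value. We start with the
third case, which is \eqref{eq:intermediate}.

\medskip\noindent\emph{Upper bound.}
Let $(f,h)$ be a normalized admissible pair and $h(\widehat x)\le\varepsilon$.
By \eqref{eq:obstacle}, $f(\widehat x)\le d+p$, and $f(\widehat x)\le d\le E$
if $h(\widehat x)\le c$. Assume therefore that $h(\widehat x)>c$. Restrict to
the line through the minimizer of $h$ and $\widehat x$, with $\widehat x$ at
coordinate $\widehat t>0$, and choose $a\in(0,\widehat t\,)$ with $h(a)=c$. By
\eqref{eq:growth}, $r\le a\le R_c$ and $h(-r)\le c$. Thus \eqref{eq:obstacle}
gives
\[
f(-r)\le d,\qquad f(a)\le d,
\]
and \eqref{eq:width} gives $r+a\le2R_d$. Hence $a\in I_d$. We claim that
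\begin{equation}\label{eq:comparison}
h\ge h_a\quad\text{and}\quad f\le f_a\qquad\text{on }[a,\infty).
\end{equation}

The difference $h_a-h$ is nonnegative on $[0,s]$ by \eqref{eq:growth}, concave
on $[s,\infty)$ by \eqref{eq:curvature}, and zero at $a$.
Lemma~\ref{lem:crossing} gives the first inequality.

By \eqref{eq:curvature}, the difference $D:=f-f_a$ is convex on
$(-\infty,\sigma]$ and concave on $[\sigma,\infty)$. Also $\tau<a$ and
$D(a)\le0\le f(\tau)=D(\tau)$. Lemma~\ref{lem:crossing} gives the second
inequality once we know that $D\ge0$ on $[\tau,\sigma]$. If $\tau=a-S_d$, then
$\sigma=\tau$ and there is nothing to check. Otherwise $\tau=R_d-r$, so
$f_a(-r)=d$. Then $D(-r)\le0\le D(\tau)$, and convexity gives $D\ge0$ on
$[\tau,\sigma]$.

By \eqref{eq:comparison}, $h_a(\widehat t\,)\le\varepsilon=h_a(b)$, so
$\widehat t\le b$. Consequently
\[
f(\widehat x)\le f_a(\widehat t\,)\le f_a(b)=d+\Phi_d(a).
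\]
Together with $f(\widehat x)\le d+p$, this proves $f(\widehat x)\le E$.

\medskip\noindent\emph{Attainment.}
Let $a$ maximize $\Phi_d$ on $I_d$. Take $h:=h_a$, and move the knot of $f_a$
to a point $\xi\in[\sigma,b]$:
\[
f(t):=q(t)+\frac\kappa2(t-\xi)_+^2,
\qquad q(t):=\frac\mu2(t-\tau)^2 .
\]
Then $f\in\Fc(\R)$, $\min f=0$ and $f\le f_a$. For $\xi=\sigma$ we have
$f(b)=d+\Phi_d(a)$. For $\xi=b$ we have $f(b)=q(b)\le d+p$, because
$q(a)\le d$, $h(b)-h(a)=p$, and $q'(t)\le\mu t\le h'(t)$ on $[a,b]$. By
continuity we can choose $\xi$ so that $f(b)=d+\min\{p,\Phi_d(a)\}=E$.

Since $h(b)=\varepsilon$, it remains to verify \eqref{eq:obstacle} on
$(-\infty,b]$.
\begin{itemize}
\item On $[-r,a]$, the convex function $f$ is at most $d$, since
$f(-r)=\mu(r+\tau)^2/2\le d$ and $f(a)\le f_a(a)=d$.
\item On $[a,b]$, the function $f-h$ is convex, as $h''=\mu$. It is at most
$d-c$ at both endpoints, and hence throughout.
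\item On $(-\infty,-r]$, the function $f-h$ is increasing, since
\[
(f-h)'(t)=-\kappa t-\mu\tau\ge Lr-\mu R_d=\sqrt{2Lc}-\sqrt{2\mu d}>0 .
\]
It is therefore at most $f(-r)-h(-r)\le d-c$.
\end{itemize}
Thus the pair is admissible, and $\widehat x=b$ attains $E$.

\medskip\noindent\emph{The first two cases.}
Here $E$ is the bound \eqref{eq:general}, so only attainment is needed. Take
$h(t)=Lt^2/2$ in the first case and $h(t)=\mu t^2/2$ in the second, and write
$\{h\le\varepsilon\}=[-b,b]$. Then $\mu b^2/2$ equals $\rho\varepsilon$ or
$\varepsilon$, respectively, and in either case is at most $E$. Hence there is
$y\ge0$ such that $f(t):=\mu(t+y)^2/2$ satisfies $f(b)=E$. In the first case,
$f\le f(b)=d$ on $[-b,b]$. In the second, $f-h$ is affine and nondecreasing,
so $f-h\le E-\varepsilon=d-c$ on $[-b,b]$. In both cases \eqref{eq:obstacle}
holds and $\widehat x=b$ attains $E$.
\end{proof}

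\begin{remark}[An example of the moving knot]
Let $(\mu,L,c,d)=(1,4,1,\tfrac14)$, as in \cite[Remark~4.4]{BAS}. The interval
$I_d$ consists of the point $a=1/\sqrt2$, with $\tau=0$ and $s=\sigma=a$. Thus
\[
h_a(t)=2t^2-\tfrac32(t-a)_+^2,\qquad
f_a(t)=\tfrac12t^2+\tfrac32(t-a)_+^2 .
\]
For $\varepsilon=\tfrac32$ we get $b=a+3-2\sqrt2$ and
$f_a(b)=\tfrac{129}4-\tfrac{45}2\sqrt2\approx0.4302$. This is below
$d+p=\tfrac34$, so $(f_a,h_a)$ is already extremal. For $\varepsilon=13$ we
get $b=5/\sqrt2$ and $f_a(b)=\tfrac{73}4$, which exceeds $d+p=\tfrac{49}4$.
Moving the target knot to $\xi=b-2$ lowers the value at $b$ to $\tfrac{49}4$
and gives an extremal pair.
\end{remark}

\section{Discussion and conclusion}\label{sec:discussion}

The upper bound in \cite{BAS} applies the interpolation inequality to each
objective. For the target it also introduces the minimizer on the line and
optimizes a slope estimate over its position. Lemma~\ref{lem:crossing}
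replaces all of these steps. The comparison \eqref{eq:comparison} uses only
the curvature bounds \eqref{eq:curvature} and, for the target, the three
inequalities $f(-r)\le d$, $f(\tau)\ge0$ and $f(a)\le d$. The expressions
$\beta$ and $A_d$ enter only when the two splines are evaluated.

For sharpness, \cite{BAS} first realizes a whole interval of terminal slopes.
It then attaches a further quadratic piece, chosen in three different ways
according to the order of $A_d$ and $\beta$ and of $\Phi_d$ and $p$. Moving
the knot covers these cases together. The reason is that the target need not
equal $d$ at $a$: an inequality there is enough, because $f-h$ is convex on
$[a,b]$. As a by-product, the worst case in every regime is attained by two
objectives whose curvatures take only the values $\mu$ and $L$, each switching
at most once.

\end{document}
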